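# On Sample Reuse in Sampling-controlled Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a system is tuned by simulation, the random inputs generated for one iteration can be used again in the next. Dupuis and Simha proved that a stable fixed-stepsize recursion with light-tailed noise converges almost surely if iteration $n$ averages $c_n\log n$ fresh observations, where $c_n\to\infty$. Thus $n$ iterations consume somewhat more than $n\log n$ independent inputs. We determine how far reuse can lower this number when the iterations average over predetermined windows of inputs that never move backward or shrink, and no regularity of the sample paths is assumed.

Under the original assumptions alone, no improvement is possible. For observations with finitely many values we characterize the windows that guarantee convergence: $c_n\,n\log\log n$ inputs suffice and $O(n\log\log n)$ do not. For the stable scalar Robbins-Monro algorithm with light-tailed integer observations and nested windows of sizes $L(n)$, convergence is guaranteed if
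$$\log\big(n\operatorname{lcm}(L(1),\dots,L(n))\big)=o(L(n)).$$
When the target level is irrational, this arithmetic condition is also necessary for a guarantee, even with binary observations. For example, $L(n)=\lceil\log n\rceil^2$ always succeeds, whereas $L(n)=\lceil(\log n)^2\rceil$ and $L(n)=n$ can fail with probability one.

# 1 Introduction

An iterative algorithm that runs on noisy measurements must suppress the noise in order to converge. Robbins and Monro [16] did so by letting the stepsize decrease. In the *sampling-controlled* method of Dupuis and Simha [7], the stepsize is held fixed and the number $L(n)$ of observations averaged at iteration $n$ increases. They obtained almost sure convergence whenever $L(n)/\log n\to\infty$, and conjectured that this growth cannot be slowed. The efficiency of faster growth rates was later studied in [15].

The theorem of [7] asks remarkably little of the system. The algorithm may be discontinuous, and observations at different parameter values need not be related in any way. In exchange, every observation must be fresh. A simulation, however, can be rerun at a new parameter value with old random inputs, and this is attractive when the inputs are recorded traces or are otherwise costly.

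Analyses of reuse in optimization typically rely on uniform convergence of the sample functions [17], or on their smoothness and convexity [2]. The trust-region analysis in [12] uses common random numbers within an iteration and leaves their use across iterations open.

In this paper we study reuse at the level of generality of [7]. Each iteration averages over a predetermined window of consecutive inputs, whose left endpoint and length are nondecreasing. We ask which windows guarantee convergence for every problem in a class, and give exact answers for three classes.

The first class is that of [7]. Here the conjecture is correct, and freshness cannot be relaxed. The second consists of the problems whose observations take finitely many values. Here the number of independent inputs can be reduced to $c_n\,n\log\log n$ for any $c_n\to\infty$, and no further. The third is the scalar Robbins-Monro algorithm with integer observations, nested windows and an irrational target. Here the answer is not a growth rate at all. It depends on the prime factors of the sample sizes, and increasing the sample sizes can destroy the guarantee.

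The closest earlier work is in adaptive data analysis. Our sufficiency proofs use the description-length argument of Dwork et al. [8]. It is well known that one exact real-valued average can disclose a data set [18]. For integer counts, Feldman, Frostig and Hardt [11] used the coin-weighing method of Erdős and Rényi [10] to overfit a fixed test set whose points are known; see also [1], and [6] for reconstruction from noisy sums. We borrow this method. The new difficulties are that the sample changes while it is being weighed, and that the Robbins-Monro algorithm remembers only a running sum of its observed averages.

Section 2 explains the issue on a single variable. Section 3 gives the general results, Section 4 treats the Robbins-Monro algorithm, and Section 5 concludes. All proofs are in the Appendix.

# 2 Sampling Control with Reused Inputs

Let $\omega_1,\omega_2,\dots$ be independent random inputs, which we call *seeds*. Let $F(x,\omega)$ be the output of a simulation run at parameter $x$ with seed $\omega$. To fix ideas, suppose that $F(x,\omega)$ is a fair bit for each $x$, and consider

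$$X_{n+1}=(1-a)X_n+\frac{a}{L(n)}\sum_{k\in I_n}F(X_n,\omega_k), \tag{1}$$

where $0<a<1$ and $I_n$ is a set of $L(n)$ indices. The desired limit is $1/2$.

If the sets $I_n$ are disjoint, then $X_n$ is independent of the seeds on which it is evaluated. An error of fixed size then has probability exponentially small in $L(n)$. If the sets overlap, $X_n$ carries information about those seeds, and it may be one of the rare points where their average is misleading.

A heuristic count suggests how much overlap can be tolerated. One sum in (1) reveals on the order of $\log L(n)$ bits, and locating a misleading point takes on the order of $L(n)$ bits. A seed should therefore be usable for almost $L(n)/\log L(n)$ iterations. Equivalently, each iteration should need little more than $\log L(n)$ new seeds. With $L(n)$ close to $\log n$, this is about $\log\log n$. The next section shows that this count gives the exact threshold.

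# 3 Convergence

## 3.1 Definitions

- The seeds are independent and uniform on $[0,1)$. The parameter set $D$ is a compact subset of a Euclidean space, and $F:D\times[0,1)\to\mathbb R^d$ is Borel. We write $Y(x)=E[F(x,\omega)]$ and $h(x)=g(Y(x))$, where $g$ is continuous.

- A *plan* is a pair of deterministic nondecreasing integer sequences $J(n)\ge0$ and $L(n)\ge1$, with $L(n)\to\infty$. Iteration $n$ uses the window and the average
$$I_n=\{J(n)+1,\dots,J(n)+L(n)\},\qquad \bar Y_n(x)=\frac1{L(n)}\sum_{k\in I_n}F(x,\omega_k).$$
We assume that no seeds are skipped: $J(1)=0$ and $J(n+1)\le J(n)+L(n)$. The plan is *nested* if $J\equiv0$.

- The *budget* $W(n)=J(n)+L(n)$ is the number of seeds used in $n$ iterations. We put $W(0)=0$.

- For $\epsilon>0$, the *overlap count* is
$$r_\epsilon(n)=\#\{j<n:\ |I_j\cap I_n|>\epsilon L(n)\}.$$

- Given $a>0$ and $X_1=x_1\in D$, the recursion is
$$X_{n+1}=X_n+aH\big(g(\bar Y_n(X_n)),X_n\big). \tag{2}$$
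The map $H$ is Borel and includes any projection needed to ensure that $x+aH(y,x)\in D$.

A *problem* is a choice of $D,F,g,H,a,x_1$ and a desired limit $x^*$.

## 3.2 Assumptions and Results

The assumptions are those of [7], restated in this notation.

*A1. Exponential moments.* For some $\alpha>0$, $\sup_{x\in D}E[\exp(\alpha|F(x,\omega)|)]<\infty$.

*A2. Continuity.* The function $g$ is uniformly continuous on the convex hull of the range of $F$.

*A3. Stability.* For each $\delta>0$ there are $N$ and $\epsilon>0$ with the following property. If $z_0\in D$ and $z_{n+1}=z_n+aH(h(z_n)+\epsilon_n,z_n)$ with all $|\epsilon_n|<\epsilon$, then $|z_n-x^*|\le\delta$ for $N\le n\le2N$.

**THEOREM 1:** A plan gives $X_n\to x^*$ a.s. for every problem satisfying A1–A3 if and only if $L(n)/\log n\to\infty$ and $I_n\cap I_{n+1}=\emptyset$ for all large $n$.

**PROOF:** In the Appendix.

Reuse therefore requires a further hypothesis. We call a plan *safe* if $X_n\to x^*$ a.s. for every problem satisfying A1–A3 in which $F$ takes finitely many values.

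**THEOREM 2:** A plan is safe if and only if

$$\log n+r_\epsilon(n)\log L(n)=o(L(n))\qquad\text{for every }\epsilon>0. \tag{3}$$

If (3) fails, there is a $\{0,1\}$-valued $F$ with $Y\equiv1/2$ for which recursion (1), with $a=1-1/e$ and $x_1=1/\sqrt2$, converges to $1/2$ with probability zero.

**PROOF:** In the Appendix.

**THEOREM 3:**

(i) Every safe plan has $W(n)/(n\log\log n)\to\infty$.

(ii) For every sequence $c_n\to\infty$, some safe plan has $W(n)\le c_n\,n\log\log n$ and $L(n)\le c_n\log n$ for all large $n$.

(iii) A nested plan is safe if and only if $L(n)/(n\log n)\to\infty$.

**PROOF:** In the Appendix.

## 3.3 Discussion

The two terms in (3) correspond to two ways of failing. The first accounts for large deviations that occur by chance, as in [7]. The second accounts for large deviations that the recursion locates by using what it has already observed.

Theorem 3 shows that the two obvious policies have the same threshold. Discarding every seed after one use requires a budget growing faster than $n\log n$, and so does keeping every seed forever. The saving comes from retiring seeds gradually. It is a saving in independent inputs; the number of evaluations of $F$ is not reduced.

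The lower bounds concern guarantees over a class. The examples depend on the plan, use exact arithmetic and are discontinuous in $x$. If $F$ obeys a uniform strong law of large numbers, then every nested plan converges under A2 and A3.

The lower bounds also concern exact averages over the windows defined above. Random subsampling [4] and added noise [14] can answer $n$ adaptive queries with roughly $\sqrt n$ data points. Such randomized schemes are outside our definition of a plan.

# 4 Applications

The lower bound in Theorem 2 uses a recursion whose state determines all past observations. An algorithm that forgets more may tolerate more reuse. We now determine how much for the first application considered in [7].

## 4.1 The Robbins-Monro Algorithm

Let $D=[C_1,C_2]$, let $\Pi$ be the projection onto $D$, and write $f(x)=E[F(x,\omega)]$. The fixed-stepsize algorithm for solving $f(x^*)=\theta$ is

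$$X_{n+1}=\Pi\big(X_n-a(\bar Y_n(X_n)-\theta)\big). \tag{4}$$

Assumption A3 holds, for example, if $x-a(f(x)-\theta)$ is a contraction on $D$. Define

$$\Lambda(n)=\operatorname{lcm}\big(L(1),\dots,L(n)\big).$$

**THEOREM 4:** Consider (4) with a nested plan.

(i) Suppose that $F$ is integer-valued and that A1 and A3 hold. Then $X_n\to x^*$ a.s. provided

$$\log n+\log\Lambda(n)=o(L(n)). \tag{5}$$

If $\theta$ is rational, the term $\log n$ may be omitted.

For the converse, fix $x_1\in D$ and any Borel $f:D\to[0,1]$ that is twice differentiable at an interior point $x^*$. Suppose that $0<af'(x^*)<2$ and that $\theta=f(x^*)$ is irrational.

(ii) If (5) fails, there is a $\{0,1\}$-valued $F$ with mean $f$ such that $P[X_n\to x^*]=0$.

(iii) If $\log\Lambda(n)\ne o(L(n))$, there is also an integer-valued $F$ with mean $f$, satisfying A1, such that $P[X_n\to x^*]=0$ and, for almost every $\omega$,
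$$F(x,\omega)=\mathbf 1\{\omega<f(x)\}\quad\text{for all but finitely many }x.$$

**PROOF:** In the Appendix.

Primes enter as follows. Suppose that a prime $p$ divides just one of the sample sizes used so far. The observations made at that size then leave a residue modulo $p$ in the iterate, and steps at the other sizes cannot erase it. Each such prime stores about $\log p$ units of information, and the primes up to $L$ together store on the order of $L$. This is enough to locate a misleading point.

## 4.2 Choosing the Sample Sizes

Chebyshev's estimates [13] give the following verdicts for nested plans and an irrational target $\theta\in(0,1)$. Where a formula gives $L(1)=0$, we take $L(1)=1$.

| $L(n)$ | $\log\Lambda(n)$ | Convergence guaranteed? |
|---|---|---|
| $\lceil\log n\rceil^2$ | $O(\sqrt{L(n)})$ | yes |
| $\lceil(\log n)^2\rceil$ | of order $L(n)$ | no |
| $n$ | of order $L(n)$ | no |
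| the $n$th prime | of order $L(n)$ | no |
| any with $L(n)/(n\log n)\to\infty$ | $o(L(n))$ | yes |

There is an inexpensive remedy. Take any nondecreasing schedule with $L(n)/\log n\to\infty$, and round each size up to a perfect square. This multiplies the sizes by $1+o(1)$ and ensures (5). The *total* number of seeds is then of the order that [7] requires for the $n$th iteration alone.

Theorem 4(iii) shows that failure can occur when each sample path has only finitely many irregular points. The arithmetic obstruction does disappear, however, for bounded observations that are continuous in probability.

**THEOREM 5:** Consider (4) with a nested plan, and assume A3. Let $F$ be bounded and integer-valued, with $P[F(x',\omega)\ne F(x,\omega)]\to0$ as $x'\to x$ for each $x\in D$. If $\theta$ is rational, or if $\log n=O(L(n))$, then $X_n\to x^*$ a.s.

**PROOF:** In the Appendix.

# 5 Conclusions

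Among plans with forward-moving, nonshrinking windows, the convergence theorem of Dupuis and Simha is exactly optimal under its own assumptions. For finitely many observation values, its budget can be improved to $c_n\,n\log\log n$, and this is optimal. For the Robbins-Monro algorithm with integer observations and nested windows, the guarantee is governed by the least common multiple of the sample sizes.

Two questions are not settled here. We have proved necessity of the arithmetic condition only for irrational targets, because our construction reads the iteration number from the iterate. We also do not know the smallest safe budget when arbitrary deterministic index sets replace windows.

## Appendix

We use the Chernoff, Bernstein and Efron-Stein inequalities [5], together with three classical facts.

- If $w_1,\dots,w_s$ are nonzero reals and $\xi_1,\dots,\xi_s$ are independent fair bits, then $P[\sum\xi_iw_i=b]\le s^{-1/2}$ for every $b$ [9].
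- The product of the primes up to $N$ is at most $4^N$. Its logarithm and $\log\operatorname{lcm}(1,\dots,N)$ are both of exact order $N$ [13].
- If $(\mathcal F_n)$ is a filtration and $E_n\in\mathcal F_{n+1}$, then $E_n$ occurs infinitely often a.s. on $\{\sum P[E_n\mid\mathcal F_n]=\infty\}$ [19].

Under A1, for each $\epsilon>0$ there is $c>0$ such that, for every $x$ and every nonempty finite index set $I$,

$$P\Big[\Big|\sum_{k\in I}(F(x,\omega_k)-Y(x))\Big|>\epsilon|I|\Big]\le2d\,e^{-c|I|}. \tag{6}$$

Also, on every sample path,

$$\bar Y_n(X_n)-Y(X_n)\to0\quad\Longrightarrow\quad X_n\to x^*. \tag{7}$$

Indeed, A2 makes the perturbations in A3 tend to zero, and we apply A3 with $z_0=X_{n-N}$.

The *smoothing problem* has $D=[-1,1]$, $g$ the projection onto $D$, $H(y,x)=g(y)-x$, $a=1-1/e$, $x_1=1/\sqrt2$, and constant mean $Y\equiv\theta\in\{0,1/2\}$. It satisfies A2 and A3 with $x^*=\theta$, and it reduces to (1) for binary observations. Write $y_n=g(\bar Y_n(X_n))$. Since $ay_n=X_{n+1}-X_n/e$, convergence to $\theta$ requires $y_n\to\theta$.

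**LEMMA 1:** Suppose a rule assigns to each finite rational sequence a rational-valued step function on $[0,1)$ with mean $\theta$. Then there is a Borel $F$ for the smoothing problem such that $F(X_n,\cdot)$ is always the function assigned to $(y_1,\dots,y_{n-1})$, and every $F(x,\cdot)$ is an assigned function.

**PROOF:** With $\rho=1/e$,
$$X_n=\frac{\rho^{n-1}}{\sqrt2}+(1-\rho)\sum_{j<n}\rho^{n-1-j}y_j.$$
Since $\rho$ is transcendental, this number determines the displayed polynomial in $\rho$ over $\mathbb Q(\sqrt2)$. The irrational parts of its coefficients determine $n$, and the rational parts determine the $y_j$. Distinct rational histories thus give distinct states. Define $F$ by the rule on this countable set, and by the function assigned to the empty sequence elsewhere. □

**LEMMA 2:** Let $0<\theta<1$ and suppose that $L(n)/\log n\not\to\infty$. Then, for some $\epsilon>0$,
$$\sum_nP\big[\operatorname{Bin}(L(n),\theta-\epsilon)\ge(\theta+\epsilon)L(n)\big]=\infty.$$

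**PROOF:** For some $C$ we have $L(N)\le C\log N$ infinitely often. Choose $\epsilon$ so that the binomial large deviation rate is less than $1/(2C)$. By Cramér's theorem the $n$th term is at least $c\,e^{-L(n)/(2C)}$ for some $c>0$. As $L$ is nondecreasing, the first $N$ terms sum to at least $c\sqrt N$ for each such $N$. □

**PROOF OF THEOREM 1:** Under the two conditions, $X_n$ is independent of the seeds in $I_n$ for large $n$. Convergence follows, as in [7], from (6), the Borel-Cantelli lemma and (7).

Suppose that $L(n)/\log n\not\to\infty$. We follow the suggestion made in [7]. Using Lemma 1, let iteration $n$ observe the $n$th binary digit of each seed. The $y_n$ are then independent binomial averages. By Lemma 2, $y_n\ge1/2+\epsilon$ infinitely often a.s., so convergence fails.

Suppose next that $I_n\cap I_{n+1}\ne\emptyset$ infinitely often. Select infinitely many such $n$, no two consecutive, and take $\theta=0$. For a selected $n$, divide $[0,1)$ into $N\ge L(n)e^{L(n+1)}$ equal cells. At iteration $n$ use the function equal to $(L(n)+1)^{-i}$ on cell $i$, minus its mean. By uniqueness of finite expansions in base $L(n)+1$, the value $y_n$ determines the union $O$ of the cells occupied by seeds of $I_n$. Its measure satisfies $|O|\le e^{-L(n+1)}$.

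At iteration $n+1$ use $L(n+1)(\mathbf 1_O-|O|)$. Use zero in all other cases. Then $E[e^{|F(x,\omega)|}]\le3$ for all $x$, so A1 holds. At least one seed of $I_{n+1}$ lies in $O$, so
$$y_{n+1}\ge1-L(n+1)|O|\ge1/2$$
for every selected $n$. Hence convergence fails. □

The next lemma is the main tool for the remaining lower bounds. Fix $0<\kappa\le1/2$. A *pattern* is a mean-zero step function $\chi:[0,1)\to\{-1,0,1\}$ with
$$\{\chi=-1\}\subset[0,\kappa),\qquad\{\chi=1\}\subset[1-\kappa,1).$$
For $\kappa\le y\le1-\kappa$, the function $\mathbf 1\{\omega<y\}+\chi(\omega)$ is binary with mean $y$. Write $S(\chi,K)=\sum_{k\in K}\chi(\omega_k)$.

**LEMMA 3 (weighing a moving sample):** Fix an integer $\nu\ge1$ and put $\delta=\kappa^2/10^6$. Let $K_1,\dots,K_R,K_*$ be integer intervals with nondecreasing left and right endpoints, all contained in an interval of $2\ell$ integers. Suppose that
$$R\ge\kappa\ell/\log\ell,\qquad|K_t\cap K_*|\ge\kappa\ell\quad(1\le t\le R).$$
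For large $\ell$ there are deterministic patterns $\chi_1,\dots,\chi_R$ and a map $\Phi$ from $\mathbb R^R$ to patterns with the following properties.

(a) With probability tending to one as $\ell\to\infty$, uniformly in the intervals, every $z\in\mathbb R^R$ with $\max_t|z_t-S(\chi_t,K_t)|\le\ell^{0.27}$ satisfies
$$\nu\,S(\Phi(z),K_*)\ge\delta\ell.$$

(b) All these patterns vanish outside a common set of measure at most $1/\nu$. Each $\Phi(z)$ vanishes outside a set of measure at most $2^{-\nu}$.

**PROOF:** Put
$$m=\lfloor\ell^{0.6}\rfloor,\quad\tau=\ell^{0.27},\quad k_0=\Big\lceil\frac{3000\nu m}{\log\ell}\Big\rceil,\quad G=\Big\lfloor\frac{\kappa\ell}{10^4\nu m}\Big\rfloor.$$

*Groups.* Divide $1,\dots,R$ into consecutive groups of size $k_0$. There are at least $3G$ full groups. The two endpoints of $K_t$ travel a total distance of at most $4\ell$. Hence they travel more than $m\log\ell$ within at most $4\ell/(m\log\ell)\le G$ groups. Keep $G$ of the other groups. For a kept group $\gamma$, let $K^\gamma$ be its first interval and let $E_\gamma=\bigcup_{t\in\gamma}(K_t\triangle K^\gamma)$. Then $|E_\gamma|\le m\log\ell$.

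*Cells.* Give each kept group $2^\nu m$ pairs of intervals $B_i^-\subset[0,\kappa)$ and $B_i^+\subset[1-\kappa,1)$. Take all these cells disjoint and of length $2^{-\nu}/\ell$. They fit, since their total length on each side is $Gm/\ell\le\kappa/(10^4\nu)$. For a pair $i$ belonging to $\gamma$, define
$$\phi_i=\mathbf 1_{B_i^+}-\mathbf 1_{B_i^-},\qquad v_i=S(\phi_i,K^\gamma),\qquad u_i=S(\phi_i,K_*).$$

*A separating matrix.* There is a $k_0\times2^\nu m$ binary matrix $Q$ such that

$$\|Qw\|_\infty>4\tau \tag{8}$$

for every integer vector $w$ with $\|w\|_1\le10m$ and more than $\ell^{0.58}$ nonzero entries. To see this, choose the entries of $Q$ as independent fair bits. For a given $w$, a coordinate of $Qw$ lies in $[-4\tau,4\tau]$ with probability at most $(8\tau+1)\ell^{-0.29}\le\ell^{-0.01}$. Thus (8) fails with probability at most $e^{-30\nu m}$. The number of vectors $w$ is at most
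$$\binom{2^{\nu+1}m+10m}{10m}\le\big(e(1+2^\nu/5)\big)^{10m}\le e^{20\nu m},$$
so a suitable $Q$ exists.

*The patterns.* If $t$ is the $s$th member of a kept group, let $\chi_t=\sum_iQ_{si}\phi_i$, summed over that group's pairs. Otherwise let $\chi_t=0$. Given $z$, choose in each kept group $\gamma$ an integer vector $\hat v$ with
$$\|\hat v\|_1\le5m,\qquad\|Q\hat v-(z_t)_{t\in\gamma}\|_\infty\le2\tau,$$
taking $\hat v=0$ if there is none. Let $\Phi(z)=\sum_i\mathbf 1\{\hat v_i>0\}\phi_i$, summed over all pairs. At most $5mG$ terms are nonzero, and (b) follows.

*Recovery.* By Chernoff's bound and a union bound, the following hold for all kept groups and all pairs, with probability tending to one.

- At most $5m$ seeds of $K^\gamma$ fall in the cells of $\gamma$. The expected number is at most $4m$.
- At most $\tau$ seeds of $E_\gamma$ fall in those cells. The expected number is at most $2\ell^{0.2}\log\ell$.
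- $|u_i|\le\log\ell$. The expected number of seeds of $K_*$ in a pair is at most $2$.

On this event, let $z$ be as in (a). In each group, $S(\chi_t,K_t)$ is within $\tau$ of the corresponding coordinate of $Qv$. Hence $v$ is an admissible choice of $\hat v$, and $\|Q(\hat v-v)\|_\infty\le4\tau$. By (8), $\hat v$ and $v$ differ in at most $\ell^{0.58}$ coordinates. Consequently

$$S(\Phi(z),K_*)\ge\Psi-G\ell^{0.58}\log\ell=\Psi-o(\ell),\qquad\Psi=\sum_i\mathbf 1\{v_i>0\}u_i. \tag{9}$$

*The size of $\Psi$.* Seeds outside $K^\gamma$ are independent of $v_i$, and those inside are exchangeable. Considering the event that $B_i^+$ receives exactly one seed of $K^\gamma$ and $B_i^-$ receives none, we obtain
$$E[\mathbf 1\{v_i>0\}u_i]=\frac{|K^\gamma\cap K_*|}{|K^\gamma|}E[v_i^+]\ge\kappa\ell\cdot\frac{2^{-\nu}}{\ell}\Big(1-\frac1\ell\Big)^{2\ell}\ge\frac{\kappa2^{-\nu}}8.$$
Thus $E[\Psi]\ge\kappa Gm/8\ge10\delta\ell/\nu$.

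Resampling one seed changes at most two terms of $\Psi$. Each changes by at most $2(1+N)$, where $N$ counts the other seeds, among the at most $2\ell$ involved, in the affected pair. Given the old and new positions, $N$ is binomial with mean at most $2$. The Efron-Stein inequality therefore gives $\operatorname{Var}\Psi=O(\ell)$. Chebyshev's inequality and (9) prove (a). □

**PROOF OF THEOREM 2:** For $j<n$,

$$|I_j\cap I_n|=(W(j)-J(n))^+. \tag{10}$$

This is nondecreasing in $j$, so the iterations counted by $r=r_\epsilon(n)$ are $n-r,\dots,n-1$.

*Sufficiency.* Suppose that $F$ takes $v$ values, all bounded by $B$. Fix $\epsilon<1/2$, put $j=n-r-1$, and condition on the first $W(j)$ seeds. This determines $X_{j+1}$. Each of the next $r$ averages has at most $(L(n)+1)^v$ possible values, so $X_n$ belongs to a known set of at most $(L(n)+1)^{vr}$ points.

The set $I'=\{k\in I_n:k>W(j)\}$ has at least $(1-\epsilon)L(n)$ elements, and its seeds are independent of the conditioning. By (6), a union bound and (3),
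$$P\Big[\Big|\sum_{k\in I'}(F(X_n,\omega_k)-Y(X_n))\Big|>\epsilon L(n)\Big]\le2d\,(L(n)+1)^{vr}e^{-cL(n)/2}\le n^{-2}$$
for large $n$. The remaining seeds contribute at most $2B\epsilon L(n)$ to the sum. Hence $\limsup|\bar Y_n(X_n)-Y(X_n)|\le(1+2B)\epsilon$ a.s. Let $\epsilon\downarrow0$ and apply (7).

*Necessity.* If $\log n\ne o(L(n))$, use the binary example in the proof of Theorem 1. Otherwise there are $\epsilon,\eta>0$ and infinitely many $n$ such that $r_\epsilon(n)\ge\eta\ell/\log\ell$, where $\ell=L(n)$. Fix a large such $n$. The windows $I_{n-r},\dots,I_n$ lie in an interval of $2\ell$ integers.

Divide $n-r,\dots,n-1$ into disjoint pairs $(j-1,j)$, omitting one index if necessary. At most $4\ell/\log^2\ell$ pairs have $|I_{j-1}\triangle I_j|>\log^2\ell$. Call the other pairs $(j_t-1,j_t)$. Apply Lemma 3 with
$$K_t=I_{j_t},\qquad K_*=I_n,\qquad\nu=1,\qquad\kappa=\min(\epsilon,\eta/3,1/2).$$

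We now specify a rule for Lemma 1. The default function is $\mathbf 1\{\omega<1/2\}$. At iteration $j_t$ add $\chi_t$ to it. Then
$$z_t=L(j_t)\,y_{j_t}-L(j_t-1)\,y_{j_t-1}$$
is within $\log^2\ell$ of $S(\chi_t,K_t)$. At iteration $n$ add $\Phi(z)$ to the default function. By Lemma 3 and the law of large numbers, $y_n\ge1/2+\delta/2$ with probability tending to one.

Since $L(n-r)>\epsilon L(n)$, the index $n-r$ tends to infinity. We can therefore repeat the construction on infinitely many disjoint ranges of iterations, with summable failure probabilities. Then $y_n\not\to1/2$ a.s. □

**PROOF OF THEOREM 3:** (i) Put $n'=n-r_{1/2}(n)-1$. By (10) and (3),

$$W(n)-W(n')\ge L(n)/2,\qquad n-n'=o\big(L(n)/\log L(n)\big). \tag{11}$$

Also $L(n)\ge\log n$ eventually. Hence, for any $B$ and all large $n$,
$$W(n)-W(n')\ge B(n-n')\log\log n.$$
Start at a large $N$ and iterate $n\mapsto n'$ until the index falls below $N/2$. Summing gives $W(N)\ge B(N/2)\log\log(N/2)$, and $B$ is arbitrary.

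(ii) Choose a nondecreasing $b_n\to\infty$ with $1\le b_n\le\log(n+2)$ and $b_n=o(c_n)$. Set
$$L(n)=\lceil b_n\log(n+2)\rceil,\qquad J(n+1)-J(n)=\min\{L(n),\lceil b_n\log L(n)\rceil\}.$$
Then $W(n)=O(b_n\,n\log\log n)$ and $\log n=o(L(n))$.

Let $j<n$ be the first index for which $I_j$ meets $I_n$, if there is one. Then $J(n)-J(j)<L(j)$. The increments of $J$ are nondecreasing, so $(n-j)b_j\log L(j)<L(j)$. Moreover $j\to\infty$ with $n$. Thus, for large $n$,
$$r_\epsilon(n)\le n-j\le\frac{L(n)}{b_j\log L(n)},$$
and (3) holds.

(iii) The condition $L(n)/(n\log n)\to\infty$ is equivalent to $n=o(L(n)/\log L(n))$. It implies (3), since $r_\epsilon(n)\le n$.

Conversely, for a safe nested plan, (11) gives $L(n')\le L(n)/2$ whenever $n'\ge1$. Halving $y\ge16$ multiplies $y/\log y$ by at most $2/3$. Summing the second relation in (11) along the iterates of $n\mapsto n'$ gives, for every $\gamma>0$,
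$$n\le O_\gamma(1)+3\gamma L(n)/\log L(n).\qquad\square$$

**PROOF OF THEOREM 4:** (i) By induction, $X_n$ belongs to

$$D\cap\Big(\{x_1,C_1,C_2\}+a\theta\{0,\dots,n-1\}+\frac a{\Lambda(n)}\mathbb Z\Big). \tag{12}$$

This deterministic set has $O(n\Lambda(n))$ points. Under (5), the union bound from (6) is summable, and (7) applies.

If $\theta$ is rational with denominator $s$, replace (12) by $D\cap(\{x_1,C_1,C_2\}+\frac{a}{s\Lambda(n)}\mathbb Z)$, which has $O(\Lambda(n))$ points. This set and the function $\bar Y_n$ depend on $n$ only through $L(n)$. We may therefore sum over the distinct sizes $j$, and $\sum_je^{o(j)-cj}<\infty$.

(ii) and (iii). Say that a path has *origin* $(n_0,b)$, where $b\in\{x_1,C_1,C_2\}$, if $X_{n_0}=b$ and the projection is inactive from iteration $n_0$ onward. Every path converging to the interior point $x^*$ has an origin. With integer observations, such a path satisfies

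$$X_n=b+a(n-n_0)\theta-aq_n,\qquad q_n=\sum_{i=n_0}^{n-1}\bar Y_i(X_i)\in\frac{\mathbb Z}{\Lambda(n)},\qquad n\ge n_0. \tag{13}$$

Since $\theta$ is irrational, these states are distinct.

Suppose first that $\log n\ne o(L(n))$. Split the digits of $\omega$ into independent uniform variables $U_x(\omega)$, one for each point of the countable union of the sets (12). Put $F(x,\omega)=\mathbf 1\{U_x(\omega)<f(x)\}$ there, and $\mathbf 1\{\omega<f(x)\}$ elsewhere. Given the previous states and counts, the count at a new state is $\operatorname{Bin}(L(n),f(X_n))$.

On a path converging to $x^*$, the states are eventually all new and $f(X_n)\to\theta$. By Lemma 2 and the conditional Borel-Cantelli lemma, almost every such path has $\bar Y_n(X_n)\ge\theta+\epsilon$ infinitely often. This contradicts $X_{n+1}-X_n\to0$, so convergence has probability zero.

It remains to treat the case in which $\log\Lambda(n)\ge\epsilon L(n)$ infinitely often, for some $0<\epsilon\le1$.

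*Step 1: sizes with private primes.* Put $\eta=\epsilon^2/8$. We claim that, for arbitrarily large $\ell$, there is a set $\mathcal M\subset[\ell,2\ell]$ of sizes used by the plan, with $\min\mathcal M=\ell$, such that:

- $|\mathcal M|\ge\eta\ell/\log\ell$;
- each $j\in\mathcal M$ has a prime factor $p_j\ge\eta\ell$ that divides no other used size up to $\max\mathcal M$.

Let $N=L(n)$ be large, with $\log\Lambda(n)\ge\epsilon N$. Primes up to $\sqrt N$ contribute at most $\sqrt N\log N$ to $\log\Lambda(n)$. Larger primes occur at most to the first power, and those up to $\epsilon N/4$ contribute at most $(\epsilon N/4)\log4<0.35\epsilon N$. So at least $\epsilon N/(2\log N)$ primes exceeding $\epsilon N/4$ divide $\Lambda(n)$.

Assign to each of these primes the smallest used size that it divides. The assigned sizes are distinct, because the product of two such primes exceeds $N$. They lie in $(\epsilon N/4,N]$, which is covered by at most $4/\epsilon$ half-open intervals of length $\epsilon N/4$. Let $\mathcal M$ consist of those in a most populated interval. Then $|\mathcal M|\ge\eta N/\log N$, and $j+p_j>\max\mathcal M$ for each $j\in\mathcal M$. The claim follows.

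*Step 2: an epoch.* For a used size $j$, let $n_j$ be the first iteration with that size, and $s_j$ the number of such iterations. Put $j_*=\max\mathcal M$ and $n_*=n_{j_*}$. The *epoch* consists of the iterations $n_\ell,\dots,n_*$.

Remove $j_*$ and the smallest $\lceil\log^2\ell\rceil$ members of $\mathcal M$. Divide the rest into disjoint consecutive pairs, and discard the pairs whose members differ by more than $\log^2\ell$. At most $\ell/\log^2\ell$ pairs are discarded. Write the remaining pairs as $i_t<j_t$, $1\le t\le R$. Lemma 3 applies, for any fixed $\nu$, with
$$\kappa=\min\Big(\frac\eta3,\frac\theta2,\frac{1-\theta}2\Big),\qquad K_t=\{1,\dots,j_t\},\qquad K_*=\{1,\dots,j_*\}.$$

Put $\rho=1-af'(x^*)$ and fix $\rho_1\in(|\rho|,1)$. Choose $0<\delta_0<a\min(\eta,\delta)/8$ so small that every $x$ with $|x-x^*|\le\delta_0$ is interior to $D$ and satisfies
$$|f(x)-\theta|\le\kappa,\qquad|x-x^*-a(f(x)-\theta)|\le\rho_1|x-x^*|.$$
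This choice does not depend on $\ell$ or $\nu$.

Fix an origin $(n_0,b)$ with $n_0\le n_\ell$. Call a path *confined* if it has this origin and $|X_n-x^*|\le\delta_0$ for $n_\ell\le n\le n_*+1$. Let $\mathcal X_n$ be the set of points within $\delta_0$ of $x^*$ of the form
$$b+a(n-n_0)\theta-aq,\qquad q\in\mathbb Z/\Lambda(n).$$
These sets are finite and, because $\theta$ is irrational, pairwise disjoint. A confined path has $X_n\in\mathcal X_n$ throughout the epoch.

*Step 3: reading displacements from the state.* For $j\in\mathcal M\setminus\{j_*\}$, let $T_j$ be the integer sum of all observations made with size $j$. On a confined path, the displacement during those iterations is
$$\Delta_j=X_{n_j+s_j}-X_{n_j}=a(s_j\theta-T_j/j).$$
By Step 1, the denominator of $q_{n_*}-T_j/j$ is prime to $p_j$. Hence the denominator of $jq_{n_*}$ is prime to $p_j$, and
$$jq_{n_*}\equiv T_j\pmod{p_j}.$$
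Confinement gives $|T_j-js_j\theta|\le4\ell\delta_0/a<p_j/2$. Thus $T_j$ is the member of its residue class nearest to $js_j\theta$.

By (13), $X_{n_*}$ determines $q_{n_*}$. This procedure therefore defines deterministic functions $\hat\Delta_j$ on $\mathcal X_{n_*}$, not depending on $F$, such that $\hat\Delta_j(X_{n_*})=\Delta_j$ on confined paths. For $x\in\mathcal X_{n_*}$, writing $i=i_t$ and $j=j_t$, put

$$z_t(x)=-jf'(x^*)\left[\frac{\hat\Delta_j(x)}{1-\rho^{s_j}}-\rho^{\,n_j-n_i}\frac{\hat\Delta_i(x)}{1-\rho^{s_i}}\right]. \tag{14}$$

For $n$ in the epoch and $x\in\mathcal X_n$, define

$$F(x,\omega)=\mathbf 1\{\omega<f(x)\}+\begin{cases}\chi_t(\omega)&\text{if }L(n)=j_t,\\ \nu\,\Phi(z(x))(\omega)&\text{if }n=n_*,\\ 0&\text{otherwise.}\end{cases} \tag{15}$$

This is integer-valued with mean $f(x)$, and binary if $\nu=1$.

*Step 4: confinement is unlikely.* Let $\beta_j(y)=\#\{k\le j:\omega_k<y\}-jy$. Let $\mathcal G$ be the event that the conclusion of Lemma 3(a) holds and that, for all $j\in[\ell,2\ell]$ and $t\le R$,
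$$\sup_{0\le y\le1}|\beta_j(y)|\le\sqrt\ell\log\ell,\qquad|S(\chi_t,K_t)|\le\sqrt\ell\log\ell,$$
$$\sup_{|y-\theta|\le\ell^{-0.49}}|\beta_j(y)-\beta_j(\theta)|\le\ell^{0.26}.$$
Then $P[\mathcal G]\to1$. Indeed, by monotonicity of the counts, it suffices up to an additive error of $2$ to check a grid of mesh $1/\ell$. Bernstein's inequality and a union bound then apply, since $R\le\ell$. For the last estimate, which is of Bahadur's type [3], the variances are $O(\ell^{0.51})$ and each failure probability is at most $2\exp(-c\ell^{0.01})$.

Suppose that $\mathcal G$ occurs and the path is confined, and put $Z_n=X_n-x^*$. For $n_\ell\le n<n_*$,
$$|Z_{n+1}|\le\rho_1|Z_n|+2a\ell^{-1/2}\log\ell.$$
At least $\log^2\ell$ iterations of the epoch precede the first pair. Hence, from that pair through $n_*$, we have $Z_n=O(\ell^{-1/2}\log\ell)$ and $|f(X_n)-\theta|\le\ell^{-0.49}$.

Consider a pair $i=i_t$, $j=j_t$. We use $j-i\le\log^2\ell$, the bounds defining $\mathcal G$, and the expansion $f(X_n)=\theta+f'(x^*)Z_n+O(Z_n^2)$. They give
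$$Z_{n+1}=\rho Z_n+(1-\rho)V+O(\ell^{-0.74}),$$
where $V=V_0$ for $n_i\le n<n_j$, $V=V_1$ for $n_j\le n<n_j+s_j$, and
$$V_0=-\frac{\beta_j(\theta)}{jf'(x^*)},\qquad V_1=V_0-\frac{S(\chi_t,K_t)}{jf'(x^*)}.$$
Since $|\rho|<1$, the errors sum geometrically, however many iterations use each size. Therefore
$$\begin{aligned}
\Delta_i&=(1-\rho^{s_i})(V_0-Z_{n_i})+O(\ell^{-0.74}),\\
V_0-Z_{n_j}&=\rho^{\,n_j-n_i}(V_0-Z_{n_i})+O(\ell^{-0.74}),\\
\Delta_j&=(1-\rho^{s_j})(V_1-Z_{n_j})+O(\ell^{-0.74}).
\end{aligned}$$
The denominators in (14) are at least $1-|\rho|$, so the bracket there equals $V_1-V_0+O(\ell^{-0.74})$. Thus, uniformly in $t$,
$$z_t(X_{n_*})=S(\chi_t,K_t)+O(\ell^{0.26}).$$

Lemma 3(a) and $j_*\le2\ell$ now give $\bar Y_{n_*}(X_{n_*})-\theta\ge\delta/2-o(1)$. For large $\ell$, the next step has length at least $a\delta/3>2\delta_0$. This contradicts confinement. So no path in $\mathcal G$ is confined.

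*Step 5: infinitely many epochs.* List the countably many origins so that each appears infinitely often. For the $\mu$th entry, construct an epoch with $\nu=1$ in case (ii) and $\nu=2^\mu$ in case (iii). Choose its $\ell$ so large that Step 4 applies, that $P[\mathcal G]\ge1-2^{-\mu}$, and that its sets $\mathcal X_n$ avoid the finitely many points used by earlier epochs. The last requirement can be met because, for a fixed origin, each point lies in at most one $\mathcal X_n$.

Define $F$ by (15) on all these sets, and by $\mathbf 1\{\omega<f(x)\}$ elsewhere. It is Borel, since only countably many values of $x$ are modified. Almost surely, the events $\mathcal G$ hold in all sufficiently late epochs. A path converging to $x^*$ would be confined in every sufficiently late epoch assigned to its origin. Hence $P[X_n\to x^*]=0$.

In case (iii), Lemma 3(b) gives $E[2^{|F(x,\omega)|}]\le6$ for all $x$, which is A1. The patterns of the $\mu$th epoch are supported on a set of measure at most $2^{-\mu}$. Almost every $\omega$ is therefore affected by only finitely many epochs, and each epoch modifies finitely many $x$. □

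**PROOF OF THEOREM 5:** Since $\Lambda(n)$ divides $\operatorname{lcm}(1,\dots,L(n))$, we have $\log\Lambda(n)=O(L(n))$. Under either hypothesis, the set of possible values of $X_n$ used in the proof of Theorem 4(i) has at most $e^{CL(n)}$ points, for some constant $C$.

Let $|F|\le B$, and fix $\epsilon>0$ and $0<\zeta\le\epsilon$. By compactness there is a finite $D'\subset D$ such that each $x\in D$ has a representative $x'\in D'$ with $P[F(x,\omega)\ne F(x',\omega)]\le\zeta$. Consider the event that, for some possible value $x$ of $X_n$, more than $\epsilon L(n)$ seeds of $I_n$ give different outputs at $x$ and $x'$. Its probability is at most
$$(2e^C\zeta^\epsilon)^{L(n)}.$$
For small $\zeta$ this is summable over $n$ when $\log n=O(L(n))$. It is also summable over the distinct sizes, which suffices when $\theta$ is rational. Thus, almost surely, for all large $n$,
$$|\bar Y_n(X_n)-f(X_n)|\le4B\epsilon+\max_{x'\in D'}|\bar Y_n(x')-f(x')|.$$
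The maximum tends to zero by the strong law of large numbers. Let $\epsilon\downarrow0$ and apply (7). □
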